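# Asymptotically minimax estimation of a function with jumps: the second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function that is piecewise in a Sobolev ball of order $m$ is observed in white Gaussian noise of level $\varepsilon$. The number $S$ of jumps, their spacing and their minimal size may depend on $\varepsilon$. We show that the minimax $\mathbf L_2$-risk exceeds Pinsker's bound by $2(\Gamma_++o(1))S\varepsilon^2\ln(T/S)$, where $1/T$ is the bandwidth of Pinsker's filter and $\Gamma$ is an explicit function of the normalised minimal jump size. If arbitrarily small jumps are allowed, $\Gamma$ is a constant $\tau_m\in(0,1)$. Above a critical jump size the excess is $O(S\varepsilon^2)$. No bound on the function is needed, and the spacing only has to be large compared with the bandwidth. This last condition cannot be weakened.

*Key words:* Jump-points; Nonparametric regression; Pinsker's constant; Q-aggregation; Second-order minimax risk

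## 1 Introduction

Pinsker (1980) found the exact asymptotic minimax risk over Sobolev ellipsoids in white noise. Nussbaum (1985) and Golubev and Nussbaum (1990) carried the result over to regression. Oudshoorn (1998) proved that Pinsker's constant is unchanged when the function has jumps at unknown places. She assumed that the function is bounded, that the jumps are a fixed distance apart and that their sizes exceed a fixed positive number.

The work known to us on small or numerous jumps gives rates rather than constants. Spokoiny (1998) treats piecewise smooth functions without assumptions on the number or size of the jumps. Step functions and their approximation classes are studied by Boysen et al. (2009), Li, Guo and Munk (2019) and Gao, Han and Zhang (2020). For ellipsoids without jumps, Allard (2025, Theorem 5) bounds the error in Pinsker's theorem. In our setting his bound is $O(\varepsilon^{2-1/(2m+1)}\sqrt{\ln(1/\varepsilon)})$, which is too large to reveal the effect of finitely many jumps.

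In this paper we determine that effect, with its exact constant. A natural guess comes from sparse vectors. Estimating $S$ nonzero coordinates among $T$ costs $2S\varepsilon^2\ln(T/S)$ (Donoho et al. (1992)), and the logarithm disappears when these coordinates are large (Ndaoud (2018)). The guess gives the right order but the wrong constant. The least favourable smooth signal acts as coloured noise that conceals the jumps, and the profile of a jump uses up part of the Sobolev radius. Together these effects produce a factor $\tau_m<1$, with $\tau_1\approx0.723$.

Our estimator uses several known ideas. Jump terms are added to a linear smoother as in partial splines (Wahba (1990)). A nonlinear correction, in the spirit of Efron and Morris (1971) and Bickel (1983), is analysed by the identity of Stein (1981). The candidates are combined by Q-aggregation (Dai, Rigollet and Zhang (2012)). The lower bound superposes Pinsker's Gaussian prior and the usual prior with one spike per block. The main new steps are a sharp inequality for undetected jumps (Lemma 2.5) and the use of the correction to pay for false detections.

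We take $m$, the Sobolev radius and the bound $S$ as known, and we do not address computation.

## 2 The model and main result

We observe
$$dX_\varepsilon(s)=f(s)\,ds+\varepsilon\,d\mathcal W(s),\qquad s\in[0,1],\tag{2.1}$$
where $\mathcal W$ is a standard Wiener process. Fix an integer $m\ge1$, $Q>0$ and $B\in(0,\infty]$, and write $W^m$ for the $\mathbf L_2$-Sobolev space of order $m$. For an integer $S\ge1$, $\kappa>0$ and $L\ge0$, the class $\Phi=\Phi_{B,\kappa,L,S}(m,Q)$ consists of the functions satisfying:

**A1** $\sup|f|<B$.

**A2** For some $0\le k\le S$ there are points $0=b_0<\dots<b_{k+1}=1$ such that

- **A2.1** $b_{j+1}-b_j\ge\kappa$ for all $j$;
- **A2.2** $|f(b_j+)-f(b_j-)|\ge L$ for $1\le j\le k$;
- **A2.3** $f\in W^m(b_j,b_{j+1})$ for all $j$, and $J(f):=\sum_j\int_{b_j}^{b_{j+1}}(f^{(m)})^2\le Q$.

Taking $B=\infty$ removes A1, and taking $L=0$ removes A2.2. The minimax risk is
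$$r_\varepsilon(\Phi)=\inf_{\tilde f}\sup_{f\in\Phi}\mathbf E_f\|\tilde f-f\|^2 .$$
Put
$$q=\frac{m}{\pi(m+1)(2m+1)},\qquad T=\Big(\frac{Q}{q\varepsilon^2}\Big)^{1/(2m+1)},\qquad t=\sqrt{2\ln(T/S)}.$$
With Pinsker's constant $\gamma(m,Q)=(Q(2m+1))^{1/(2m+1)}\big(\frac m{\pi(m+1)}\big)^{2m/(2m+1)}$, Pinsker's bound is
$$r^0_\varepsilon:=\gamma(m,Q)\,\varepsilon^{4m/(2m+1)}=(2m+1)qT\varepsilon^2 .$$

To define the second-order constant, let $\tau>0$ and $z=(z_0,\dots,z_{m-1})\in\mathbf R^m$, and set
$$a(\omega)=\min(1,|\omega|^m),\qquad D_\tau=\omega^{2m}-a^2+\tau a,\qquad P_z(\omega)=\sum_{k=0}^{m-1}z_k(i\omega)^{m-1-k},$$
$$M_\tau(z)=\frac1{2\pi}\int_{\mathbf R}|P_z|^2\Big(\frac{\omega^{2m}}{D_\tau}-1\Big)d\omega,\qquad \Gamma(\ell)=\sup_{z:\,|z_0|\ge\ell}\ \inf_{\tau>0}\,\{\tau+M_\tau(z)\}.\tag{2.2}$$
The bracket in the integral equals $|\omega|^m/\tau-1$ for $|\omega|\le1$ and $(1-\tau)/(\omega^{2m}-1+\tau)$ otherwise. We put $\Gamma(\infty)=-\infty$. Let $\tau_m$ be the smallest $\tau$ for which the quadratic form $M_\tau$ is negative semidefinite. Lemma 2.3 below shows that $\Gamma(0)=\tau_m\in(0,1)$.

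**Theorem 2.1** *Let $S,\kappa,L$ depend on $\varepsilon$ in such a way that $(S+1)\kappa\le1$ and, as $\varepsilon\to0$,*
$$\kappa T\to\infty,\qquad \frac{L}{\varepsilon t\sqrt T}\to\ell\in[0,\infty].$$

*(i) If $\limsup\,(S+1)\kappa<1$, then*
$$r_\varepsilon(\Phi)=r_\varepsilon^0+2\big(\Gamma(\ell)_++o(1)\big)\,S\varepsilon^2\ln(T/S).\tag{2.3}$$
*The upper bound in (2.3) holds without this extra condition.*

*(ii) If $\Gamma(\ell)<0$, then for some constant $C$ and all small $\varepsilon$,*
$$-C\varepsilon^2\le r_\varepsilon(\Phi)-r^0_\varepsilon\le CS\varepsilon^2 .$$

The extra condition in (i) leaves the $S$ jumps room to move. Three special cases make the comparison with Oudshoorn (1998) explicit.

**Corollary 2.2** *Let $(S+1)\kappa\le1$.*

*(a) If $S$, $\kappa$ and $L>0$ are fixed, then $r_\varepsilon(\Phi)=r_\varepsilon^0+O(\varepsilon^2)$.*

*(b) If $L=0$ and $S,\kappa$ are fixed with $(S+1)\kappa<1$, then*
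$$r_\varepsilon(\Phi)=r^0_\varepsilon+\Big(\frac{4\tau_mS}{2m+1}+o(1)\Big)\varepsilon^2\ln\frac1\varepsilon .$$

*(c) Let $L=0$ and $S=\lfloor1/\kappa\rfloor-1$, so that only the spacing limits the number of jumps. Then $r_\varepsilon(\Phi)/r_\varepsilon^0\to1$ if and only if $\kappa\,\varepsilon^{-2/(2m+1)}\to\infty$.*

Oudshoorn's theorem is case (a), with $B<\infty$ and remainder $o(r^0_\varepsilon)$.

For $m=1$ the integrals are elementary. The constant $\tau_1\approx0.723$ solves
$$\sqrt{1-\tau}\,\operatorname{artanh}\sqrt{1-\tau}=1-\frac1{2\tau}.$$
For $z^2=8\pi/(3+\pi)$ the function $\tau+M_\tau(z)$ has minimum $0$, attained at $\tau=2$. Hence $\Gamma$ changes sign at $\ell^2=8\pi/(3+\pi)$.

Sections 2.1–2.4 construct the estimator and reduce the theorem to statements proved in Section 3. Throughout, $\varepsilon$ is small, and $c,C$ denote positive constants that depend on neither $\varepsilon$ nor $f$. Since $S\le1/\kappa=o(T)$, we have $t\to\infty$ and $St^2=o(T)$.

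### 2.1 Choice of the filter

Put $F(s)=\varepsilon^{-1}T^{-1/2}f(s/T)$ on $[0,T]$ and $F=0$ elsewhere. The model becomes $dY=F\,ds+d\mathcal W$ on $[0,T]$, with a new Wiener process. Risks are divided by $\varepsilon^2$, we have $J(F)\le qT$, and interior jumps have size at least $L/(\varepsilon\sqrt T)$. Write $\xi(v)=\int_0^Tv\,d\mathcal W$.

For the upper bound we measure the loss in $\mathbf L_2(\mathbf R)$, which can only increase it. The Fourier transform is $\hat v(\omega)=\int v(s)e^{-i\omega s}ds$. Let $A$, $H$, $K$, $K_\perp$ be the Fourier multipliers with respective symbols
$$a,\qquad 1-a,\qquad a/(i\omega)^m,\qquad (1-a^2/\omega^{2m})^{1/2}.$$
Then $\|Kv\|^2+\|K_\perp v\|^2=\|v\|^2$. Pinsker's estimator $HY$ is the convolution of $dY$ with the kernel of $H$. Its integrated variance is $\frac T{2\pi}\int(1-a)^2=2mqT$, and its bias is $-AF$.

Let $\delta_{x,z}=\sum_kz_k\delta_x^{(m-1-k)}$, where $\delta_x$ is the unit mass at $x$. In the sense of distributions,
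$$F^{(m)}=\rho+\sum_x\delta_{x,z_x},\qquad AF=K\rho+\sum_xK\delta_{x,z_x},\qquad\|\rho\|^2=J(F).\tag{2.4}$$
Here $x$ runs over $0$, $T$ and the jump-points, and $z_x$ lists the jumps of $F,\dots,F^{(m-1)}$ at $x$. Each $K\delta_{x,z}$ lies in $\mathbf L_2$. If the jump terms could be removed from the bias, the risk would be at most $2mqT+\|\rho\|^2\le(2m+1)qT$, which is Pinsker's bound.

Part (ii) of the next lemma supplies the least favourable profile of a jump.

**Lemma 2.3** *(i) $\Gamma$ is nonincreasing, $\Gamma(\ell)\le1-c\ell^2$, and $\Gamma(0)=\tau_m\in(0,1)$.*

*(ii) For $\ell<\infty$ and $\eta>0$ there is a compactly supported $g_0\in W^m(\mathbf R\setminus\{0\})$ with*
$$|g_0(0+)-g_0(0-)|>\ell,\qquad\langle g_0,Ag_0\rangle<1,\qquad\|Ag_0\|^2-J(g_0)>\Gamma(\ell)-\eta .$$

### 2.2 Estimation with given jumps

For $\psi\in W^m(\mathbf R)$ put
$$N(\psi)^2=\frac1{2\pi}\int|\hat\psi|^2\,\frac{\omega^{2m}}{a}\,d\omega,$$
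and let $\psi_j=\psi(\cdot-j)$ for $j\in\mathbf Z$. Fix a smooth $\chi\ge0$, supported in $[-\frac14,\frac14]$, with $N(\chi)=1$. Then $\hat\chi$ has no zero in $[-\pi,\pi]$. A *test family* is a finite set $\mathcal V\subset C_c^\infty(\mathbf R)$ that contains $\chi$ and satisfies $N(\psi)=1$ for all $\psi\in\mathcal V$.

Let $\mathcal P$ be the set of finite sums $p=\sum_x\delta_{x,z_x}$ whose points $x$ lie in $[0,T]$ and are more than $4$ apart. Let $I(p)$ be the set of integer parts of these points. For $\psi\in\mathcal V$ and $p\in\mathcal P$ define the local statistics
$$X_{\psi,j}=(-1)^m\int_0^T\psi_j^{(m)}\,dY,\qquad X_{\psi,j}(p)=X_{\psi,j}-\langle p,\psi_j\rangle .$$
The variable $X_{\psi,j}$ is normal, with mean $\langle F^{(m)},\psi_j\rangle$ and variance at most $1$.

Define $v_\psi$ by $\hat v_\psi=(-i\omega)^m\hat\psi/a$, and let $v_{\psi,j}=v_\psi(\cdot-j)$. Then
$$Av_\psi=(-1)^m\psi^{(m)},\qquad\langle v_\psi,Av_\psi\rangle=1,\qquad\langle Kp,v_{\psi,j}\rangle=\langle p,\psi_j\rangle.\tag{2.5}$$
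The system $(v_{\psi,j})_j$ has the finite Bessel bound $\beta_\psi=\sup_\omega\sum_l|\hat v_\psi(\omega+2\pi l)|^2$. Put $c_\chi=1/(4\beta_\chi)$, and $c_\psi=1/(4|\mathcal V|\beta_\psi)$ for $\psi\ne\chi$. Note that $c_\chi$ does not depend on $\mathcal V$. Since $\sum c_\psi\beta_\psi\le\frac12$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{\psi,j}c_\psi\alpha_{\psi,j}v_{\psi,j}\Big\|^2\le\frac12\sum_{\psi,j}c_\psi\alpha_{\psi,j}^2 .\tag{2.6}$$

Let $\phi$ be the odd continuous function that vanishes on $[0,1]$, equals
$$\phi(x)=\frac{S}{tT}\big(e^{(x-1)^2/2}-1\big)\qquad\text{for }1\le x\le t+1,$$
and has slope $1$ beyond $t+1$. Since $e^{t^2/2}=T/S$, we have $0\le\phi'\le1$. The candidate estimator attached to $p$ is
$$F_p=HY+V_p,\qquad V_p=Kp+U_p,\qquad U_p=\sum_{\psi,j}c_\psi\,\phi(X_{\psi,j}(p))\,v_{\psi,j}.$$
Only those $j$ for which the support of $\psi_j$ meets $[0,T]$ contribute. By (2.5), (2.6) and the Bessel bounds,
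$$\|U_p-U_{p'}\|\le\tfrac12\|K(p-p')\|.\tag{2.7}$$

The correction $U_p$ costs little, and it lowers the risk wherever a local statistic is large.

**Lemma 2.4** *Let $y_{\psi,j}(p)=(|X_{\psi,j}(p)|-t-1)_+$. For every nonrandom $p\in\mathcal P$,*
$$\mathbf E\|F_p-F\|^2\le2mqT+\|AF-Kp\|^2+CS-\sum_{\psi,j}c_\psi\,\mathbf E\big[2t\,y_{\psi,j}(p)+y_{\psi,j}(p)^2\big].$$

### 2.3 Screening for the jump-points

We flag the cells in
$$\mathcal F=\{0,\lfloor T\rfloor\}\cup\big\{j\in\{0,\dots,\lfloor T\rfloor\}:\ \max_{\psi\in\mathcal V}|X_{\psi,j}|>t+3\big\}.$$
Small jumps will be missed. For a suitable test family, the next lemma bounds the bias they cause. It is deterministic.

**Lemma 2.5** *Let $\ell\in[0,\infty)$ and $\eta>0$. There are a test family $\mathcal V$ and $\delta>0$ with the following property. Let $\theta>0$, $\rho\in\mathbf L_2(\mathbf R)$ and $p=\sum_{x\in b}\delta_{x,z_x}$, where $b$ is a finite set whose points are at least $1/\delta$ apart. Suppose that*
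$$|z_{x,0}|\ge(\ell-\delta)\theta\quad\text{and}\quad|\langle\rho+p,\psi_{\lfloor x\rfloor}\rangle|\le\theta\qquad\text{for all }x\in b,\ \psi\in\mathcal V .$$
*Then*
$$\|K(\rho+p)\|^2-\|\rho\|^2\le(\Gamma(\ell)+\eta)\,\theta^2|b|+\eta\sum_{j\in\mathbf Z}\big(|\langle\rho+p,\chi_j\rangle|-\theta\big)_+^2 .\tag{2.8}$$

### 2.4 The estimator and the outline of the proof

Let $\mathcal P_0$ be the countable subset of $\mathcal P$ with rational coefficients and with points in $\mathbf Q\cup\{T\}$. Fitting a jump inside a given cell has bounded cost, whatever the size of the jump:

**Lemma 2.6** *For $p^*\in\mathcal P_0$ and $I\subset\{0,\dots,\lfloor T\rfloor\}$ let*
$$Z_I=\sup\big\{2\xi(V_p-V_{p^*})-\tfrac14\|V_p-V_{p^*}\|^2:\ p\in\mathcal P_0,\ I(p)=I\big\}.$$
*There are $c_0,C_0>0$, depending only on $m$ and $\mathcal V$, such that $\mathbf Ee^{c_0Z_I}\le e^{C_0(|I|+|I(p^*)|)}$.*

Each $V_p$ is a finite random linear combination of fixed functions, and its stochastic integrals are defined by linearity.

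We penalise only the jumps placed in unflagged cells:
$$\operatorname{pen}(p)=c_0^{-1}t^2\,|I(p)\setminus\mathcal F|.$$
For a finitely supported probability vector $\nu$ on $\mathcal P_0$ with rational weights, put $V_\nu=\sum\nu_pV_p$ and
$$\mathcal C(\nu)=\tfrac12\|V_\nu\|^2+\sum_p\nu_p\Big(\tfrac12\|V_p\|^2-2\int_0^TAV_p\,dY+\operatorname{pen}(p)\Big).$$
Let $\tilde\nu$ be the first vector, in a fixed enumeration, with $\mathcal C(\tilde\nu)\le\inf\mathcal C+1$. The estimator is
$$\tilde F=HY+V_{\tilde\nu}.$$
It uses neither $B$ nor $\kappa$.

**Lemma 2.7** *The infimum of $\mathcal C$ is almost surely finite. For every nonrandom $p^*\in\mathcal P$ with at most $S+2$ points,*
$$\mathbf E\|\tilde F-F\|^2\le\mathbf E\|F_{p^*}-F\|^2+\mathbf E\operatorname{pen}(p^*)+CS+C\sum_{\psi,j}\mathbf E\,y_{\psi,j}(p^*).$$

We now deduce the upper bounds. If $\ell=\infty$, replace it by a finite value with $\Gamma(\ell)<0$. In all cases the interior jumps of $F$ then have size at least $(\ell-o(1))t$.

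Fix $\eta\in(0,c_\chi)$ and take $\mathcal V,\delta$ from Lemma 2.5. Choose $\eta'\in(0,\eta)$ with $\ell/(1+\eta')>\ell-\delta$, and put $\theta=(1+\eta')t$. Call an interior jump-point $x$ *visible* if $|\mathbf EX_{\psi,\lfloor x\rfloor}|>\theta$ for some $\psi\in\mathcal V$, and *hidden* otherwise. Split (2.4) as
$$F^{(m)}=\rho+p^*+p',$$
where $p^*$ carries $0$, $T$ and the visible points, and $p'$ carries the hidden ones. Then
$$AF-Kp^*=K(\rho+p'),\qquad\mathbf EX_{\psi,j}(p^*)=\langle\rho+p',\psi_j\rangle .$$

Because $\kappa T\to\infty$, we have $p^*\in\mathcal P$, and $\langle p^*,\psi_{\lfloor x\rfloor}\rangle=0$ at each hidden point $x$. Thus Lemma 2.5 applies to $\rho$ and $p'$. Using $\theta\ge t+1$ and Jensen's inequality, we get
$$\|AF-Kp^*\|^2\le qT+(\Gamma(\ell)+\eta)_+\theta^2S+c_\chi\sum_j\mathbf E\,y_{\chi,j}(p^*)^2 .$$
The last term is cancelled by the quadratic gain in Lemma 2.4. Since $t\to\infty$, the linear gain in Lemma 2.4 absorbs the last term of Lemma 2.7.

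The cell of a visible point is unflagged with probability at most $e^{-(\eta't-3)^2/2}$, so $\mathbf E\operatorname{pen}(p^*)=o(S)$. Altogether, uniformly over $\Phi$,
$$\mathbf E\|\tilde F-F\|^2\le(2m+1)qT+(1+\eta)^2(\Gamma(\ell)+\eta)_+St^2+CS .$$
Since $\eta$ is arbitrary, this gives the upper bound in (i). Taking $\eta<-\Gamma(\ell)$ gives the upper bound in (ii).

The proof of Theorem 2.1 is completed by two lower bounds. First,
$$\varepsilon^{-2}r_\varepsilon(\Phi)\ge(2m+1)qT-C.\tag{2.9}$$
Second, if $\ell<\infty$ and $\limsup\,(S+1)\kappa<1$,
$$\varepsilon^{-2}r_\varepsilon(\Phi)\ge(2m+1)qT+(\Gamma(\ell)-o(1))St^2.\tag{2.10}$$

## 3 Proofs

### Proof of Lemma 2.3

Define $g=g_{\tau,z}\in\mathbf L_2$ by $\hat g=(-i\omega)^mP_z/D_\tau$. Then $g^{(m)}=\delta_{0,z}+\rho_{\tau,z}$, where
$$\hat\rho_{\tau,z}=(\omega^{2m}/D_\tau-1)P_z\in\mathbf L_2 .$$
So $g\in W^m(\mathbf R\setminus\{0\})$, and its jump at $0$ is $z_0$. Plancherel's formula gives
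$$\|Ag\|^2-J(g)=M_\tau(z)+\tau\langle g,Ag\rangle,\qquad\partial_\tau M_\tau(z)=-\langle g,Ag\rangle.\tag{3.1}$$

For $z\ne0$ the function $\tau\mapsto M_\tau(z)$ is decreasing and strictly convex, and it tends to $\infty$ as $\tau\to0$. By dominated convergence it is $o(\tau)$ as $\tau\to\infty$. Hence the infimum in (2.2) is attained at the unique $\tau$ for which $\langle g,Ag\rangle=1$, and it equals $\|Ag\|^2-J(g)$.

The form $M_1$ is negative definite. This gives $\Gamma(\ell)\le1-c\ell^2$ and $0<\tau_m<1$. Monotonicity of $\Gamma$ and the bound $\Gamma(0)\le\tau_m$ are immediate from (2.2). For the reverse bound, take $z\ne0$ with $M_{\tau_m}(z)=0$, and scale it so that $\partial_\tau M_\tau(z)=-1$ at $\tau_m$. The infimum in (2.2) is then $\tau_m$. This proves (i).

For (ii), take $z\ne0$ with $|z_0|\ge\ell$ whose infimum in (2.2) exceeds $\Gamma(\ell)-\eta$, and take the minimising $\tau$. Increase $\tau$ slightly, so that $\langle g,Ag\rangle<1$, and then increase $|z_0|$ slightly. All three strict inequalities now hold. They persist when $g$ is multiplied by a sufficiently wide smooth cutoff. □

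### Proof of Lemma 2.4

With $y=(|x|-t-1)_+$, we claim that
$$\phi'(x)-x\phi(x)+\tfrac12\phi(x)^2\le S/T-ty-\tfrac12y^2.\tag{3.2}$$
It suffices to consider $x\ge1$. On $[1,t+1]$ we have $\phi'\le(x-1)\phi+S/T$ and $0\le\phi\le1$, which gives (3.2). For $x=t+1+y$ we have $\phi=(1-S/T)/t+y$ and $x-\phi/2\ge t+y/2$. The left side equals $1-\phi\,(x-\phi/2)$, and (3.2) follows again.

By (2.5),
$$\langle HY+Kp-F,v_{\psi,j}\rangle=\xi(v_{\psi,j})-X_{\psi,j}(p).$$
The covariance of $\xi(v_{\psi,j})$ and $X_{\psi,j}$ is $\int_0^Tv_{\psi,j}Av_{\psi,j}$. It equals $1$ when $\psi_j$ is supported in $[0,T]$. It is bounded for the $O(1)$ other indices that contribute. By Stein's identity, $\mathbf E[\xi(v_{\psi,j})\phi(X_{\psi,j}(p))]$ equals this covariance times $\mathbf E\phi'(X_{\psi,j}(p))$.

Expanding the square and using (2.6), we obtain
$$\mathbf E\|F_p-F\|^2\le2mqT+\|AF-Kp\|^2+C+\sum_{\psi,j}c_\psi\mathbf E\big[2\phi'(X)-2X\phi(X)+\tfrac12\phi(X)^2\big],$$
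where $X$ stands for $X_{\psi,j}(p)$. The sum has $O(T)$ nonzero terms, so (3.2) finishes the proof. □

### Proof of Lemma 2.5

By homogeneity we may take $\theta=1$.

*Step 1: finitely many values of $\tau$.* There are a finite set $\mathcal T\subset(0,\infty)$ and $\delta_1\in(0,1)$ such that every $z$ with $|z_0|\ge\ell-\delta_1$ admits a $\tau\in\mathcal T$ with
$$\tau+M_\tau(z)+\delta_1(1+|z|^2)\le\Gamma(\ell)+\eta.\tag{3.3}$$
Indeed, $M_1$ is negative definite, so $\tau=1$ serves outside a large ball for all small $\delta_1$. The part of that closed ball where $|z_0|\ge\ell$ is covered by finitely many of the open sets $\{z:\tau+M_\tau(z)<\Gamma(\ell)+\eta/2\}$. These sets also cover a neighbourhood of that part, so a small $\delta_1$ works.

Let $\tau_x\in\mathcal T$ correspond to $z_x$, and put $\Sigma=\sum_{x\in b}(1+|z_x|^2)$. We shall choose a small $\alpha\in(0,\frac12)$, then $\mathcal V$, then $\delta\le\delta_1$. In this proof the constants $C$ depend only on $m$, $\chi$ and $\mathcal T$.

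*Step 2: linearisation.* Put $\psi_{\tau,z}=K^*g_{\tau,z}$, whose transform is $aP_z/D_\tau$, and put $w_{\tau,z}=K_\perp\rho_{\tau,z}$. Comparing symbols on $|\omega|\le1$ and on $|\omega|>1$ gives
$$K^*K\delta_{0,z}=\tau\psi_{\tau,z}+K_\perp w_{\tau,z},\tag{3.4}$$
$$\tau N(\psi_{\tau,z})^2-2\tau\langle\delta_{0,z},\psi_{\tau,z}\rangle+\|w_{\tau,z}\|^2+\|K\delta_{0,z}\|^2=M_\tau(z).\tag{3.5}$$
Let $\psi^x$ and $w^x$ be $\psi_{\tau_x,z_x}$ and $w_{\tau_x,z_x}$ translated to $x$. We have
$$|\langle K\delta_{x,z},K\delta_{x',z'}\rangle|\le\frac{C|z||z'|}{(1+|x-x'|)^2},\qquad|\psi_{\tau,z}(s)|\le\frac{C|z|}{(1+|s|)^2},\tag{3.6}$$
and the first bound also holds for $\langle w^x,w^{x'}\rangle$, with $z=z_x$ and $z'=z_{x'}$. To see this, note that each quantity is the inverse transform of a continuous integrable function. That function is smooth away from $\pm1$, and its first two derivatives are integrable there. Two integrations by parts give the bounds.

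Let $\Lambda$ be the left side of (2.8) and let $w=\sum_xw^x$. By (3.4),
$$\Lambda=2\sum_x\tau_x\langle\rho,\psi^x\rangle+2\langle K_\perp\rho,w\rangle-\|K_\perp\rho\|^2+\|Kp\|^2 .$$
We use $2\langle K_\perp\rho,w\rangle\le(1-\alpha)\|K_\perp\rho\|^2+(1-\alpha)^{-1}\|w\|^2$, and bound the cross terms in $\|w\|^2$ and $\|Kp\|^2$ by (3.6). This yields
$$\Lambda\le\sum_x\big(2\tau_x\langle\rho,\psi^x\rangle+\|w^x\|^2+\|K\delta_{x,z_x}\|^2\big)-\alpha\|K_\perp\rho\|^2+C(\alpha+\delta^2)\Sigma.\tag{3.7}$$

*Step 3: the test family.* Consider the functions $\psi_{\tau,z}(\cdot-y)$ with $\tau\in\mathcal T$, $|z|=1$ and $y\in[0,1]$. They form a compact subset of $W^m$. By (3.6), this set is also totally bounded in the norm
$$\|\psi\|_*=\|\psi\|_{W^m}+\sup_s(1+|s|)^{3/2}|\psi(s)|.$$
Cutting off and mollifying produces a finite $\alpha$-net for this norm, consisting of nonzero functions in $C_c^\infty$. Normalise them to have $N=1$ and add $\chi$. This is $\mathcal V$.

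For each $x$ we can now write $\psi^x=\tilde\psi^x+e^x$. Here $\tilde\psi^x$ is a multiple of $\psi_{\lfloor x\rfloor}$ for some $\psi\in\mathcal V$, and $\|e^x(\cdot+\lfloor x\rfloor)\|_*\le\alpha|z_x|$. For small $\delta$, the support of $\tilde\psi^x$ contains no point of $b$ other than $x$. The hypothesis of the lemma then gives
$$\langle\rho,\tilde\psi^x\rangle\le N(\tilde\psi^x)-\langle\delta_{x,z_x},\tilde\psi^x\rangle\le\tfrac12+\tfrac12N(\psi^x)^2-\langle\delta_{x,z_x},\psi^x\rangle+C\alpha(1+|z_x|^2).$$
In the second inequality we used that the $W^m$-norm controls both $N$ and the derivatives of order less than $m$. Insert this in (3.7) and apply (3.5). With $e=\sum_x\tau_xe^x$,
$$\Lambda\le\sum_x\big(\tau_x+M_{\tau_x}(z_x)\big)+2\langle\rho,e\rangle-\alpha\|K_\perp\rho\|^2+C(\alpha+\delta^2)\Sigma.\tag{3.8}$$

*Step 4: the error term.* The decay of the $e^x$ gives $\|e\|_1\le C\alpha\Sigma$ and $\|e\|\le C\alpha\Sigma^{1/2}$.

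Let $\zeta$ be a real Schwartz function such that $\hat\zeta$ is supported in $[-3,3]$ and $\hat\zeta\hat\chi=1$ on $[-2,2]$. Put $d_j=(e*\zeta)(j)$. Then $\sum|d_j|\le C\|e\|_1$ and $\sum d_j^2\le C\|e\|^2$. By Poisson summation, the transform of $e'=e-\sum d_j\chi_j$ vanishes on $[-2,2]$. Outside this interval the symbol of $K_\perp$ is bounded below. Since $\|e'\|\le C\|e\|$, it follows that
$$|\langle\rho,e'\rangle|\le C\|e\|\,\|K_\perp\rho\| .$$

Let $\mathcal G$ denote the sum over $j$ in (2.8). We have
$$|\langle\rho,\chi_j\rangle|\le1+(|\langle\rho+p,\chi_j\rangle|-1)_++|\langle p,\chi_j\rangle|,\qquad\sum_j\langle p,\chi_j\rangle^2\le C\Sigma .$$
Therefore
$$2|\langle\rho,e\rangle|\le C\|e\|_1+C\|e\|\big(\mathcal G^{1/2}+\Sigma^{1/2}+\|K_\perp\rho\|\big)\le C\alpha\Sigma+\alpha\mathcal G+\alpha\|K_\perp\rho\|^2 .$$
Substitute this in (3.8). Choose $\alpha\le\eta$, and then $\delta$, so small that $C(\alpha+\delta^2)\le\delta_1$. Now (3.3) gives (2.8). □

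### Proof of Lemma 2.6

Write $n=|I|+|I(p^*)|$ and $u=K(p-p^*)$. We may assume $n\ge1$.

*Step 1: removing the correction.* The function $U_p-U_{p^*}$ is a combination of the $v_{\psi,j}$ with $j$ at bounded distance from $I\cup I(p^*)$. These span a nonrandom space of dimension at most $Cn$. Let $Z_1$ be the maximum of $\xi(v)^2$ over the unit ball of this space. It is dominated by a chi-square variable, so $\mathbf Ee^{Z_1/4}\le e^{Cn}$.

By (2.7), $\|V_p-V_{p^*}\|\ge\|u\|/2$ and $2\xi(U_p-U_{p^*})\le\|u\|Z_1^{1/2}$. Hence
$$Z_I\le8Z_1+\sup_p\{2\xi(u)-\|u\|^2/32\}.\tag{3.9}$$

*Step 2: localisation.* Pair a point $x$ of $p$ with a point $x^*$ of $p^*$ if $|x-x^*|\le1$. Each point lies in at most one pair. Call the pairs and the unpaired points *clusters*. Distinct clusters are more than $1$ apart.

Let $\Pi_{x,z}$ be the polynomial of degree less than $m$ whose derivatives at $x$ are $z_0,\dots,z_{m-1}$. Then $(\Pi_{x,z}1_{[x,\infty)})^{(m)}=\delta_{x,z}$. To a pair, with coefficient $z^*$ at $x^*$, attach the point $y=x$ and the function
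$$d_y=\Pi_{x^*,z^*}\big(1_{[x,\infty)}-1_{[x^*,\infty)}\big).$$
To an unpaired point $y$ attach $d_y=0$. With $d=\sum d_y$, there are vectors $\zeta_y\in\mathbf R^m$ such that
$$p-p^*=\sum_y\delta_{y,\zeta_y}+d^{(m)},\qquad u=\sum_yK\delta_{y,\zeta_y}+Ad .$$
We claim that
$$\sum_y|\zeta_y|^2+\|d\|^2\le C\|u\|^2.\tag{3.10}$$

Put $h=H(p-p^*)$. Comparing symbols shows that $\|h\|\le\|u\|$ and $u^{(m)}=p-p^*-h$. Let $\Delta$ be the open $1$-neighbourhood of a cluster, and let $G=\Pi_{y,\zeta_y}1_{[y,\infty)}+d_y$. On $\Delta$ we have $(G-u)^{(m)}=h$. By Taylor's formula, some polynomial $\Pi$ of degree less than $m$ satisfies
$$\|G-\Pi\|_{\mathbf L_2(\Delta)}\le C\big(\|u\|_{\mathbf L_2(\Delta)}+\|h\|_{\mathbf L_2(\Delta)}\big).$$
Now $G=0$ on the first unit subinterval of $\Delta$, and $G=\Pi_{y,\zeta_y}$ on the last. By equivalence of norms on polynomials, the right side bounds in turn $\|\Pi\|_{\mathbf L_2(\Delta)}$, $|\zeta_y|$ and $\|d_y\|$, up to constants. The intervals $\Delta$ have bounded overlap, so summing the squares proves (3.10).

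*Step 3: exponential moments.* By (3.10), the supremum in (3.9) is at most $CZ_2+Z_3$, where
$$Z_2=\sum_{j\in I\cup I(p^*)}\ \sup_{y\in[j,j+1],\,|\zeta|=1}\xi(K\delta_{y,\zeta})^2,\qquad Z_3=\sup_d\{2\xi(Ad)-c\|d\|^2\}.$$

For $|\zeta|=1$, the symbol of $K$ gives $\|K\delta_{y,\zeta}-K\delta_{y',\zeta}\|^2\le C|y-y'|$. Comparison with Brownian motion (Sudakov–Fernique) and Borell's concentration inequality then give $\mathbf EZ_2\le Cn$. Further, $Z_2^{1/2}$ is the supremum of $\xi(\sum_jK\delta_{y_j,\zeta_j})$ over $y_j\in[j,j+1]$ and $\sum|\zeta_j|^2\le1$. These Gaussian variables have bounded variance by (3.6). Borell's inequality therefore gives $\mathbf Ee^{cZ_2}\le e^{Cn}$.

For $Z_3$, note that $\operatorname{Var}\xi(Av)\le\|v\|^2$ for all $v$. Adding an independent centred Gaussian process thus turns $v\mapsto\xi(Av)$ into white noise on $\mathbf R$. By Jensen's inequality this can only increase the exponential moments of $Z_3$.

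Under white noise, the two sides of each point $x^*$ contribute independently. After a time change, each contribution is bounded by a copy of $\sup_{s\ge0}(2\mathcal W(s)-cs)$. This variable has an exponential law that does not depend on $z^*$. Hence $\mathbf Ee^{c'Z_3}\le e^{Cn}$ for some $c'>0$. Hölder's inequality combines the three bounds. □

### Proof of Lemma 2.7

Approximate $p^*$ by elements of $\mathcal P_0$ with the same cells. By (2.5) and (2.7) the asserted bound is continuous in $Kp^*$, so we may assume $p^*\in\mathcal P_0$.

Since $\langle HY-F,V\rangle=\xi(V)-\int AV\,dY$, we have
$$\mathcal C(\nu)+\|HY-F\|^2=\|HY+V_\nu-F\|^2-2\xi(V_\nu)+\sum_p\nu_p\big(\tfrac12\|V_p-V_\nu\|^2+\operatorname{pen}(p)\big).\tag{3.11}$$
The first term on the right is at least $\frac12\|V_\nu-V_{p^*}\|^2-\|F_{p^*}-F\|^2$. So $\mathcal C(\nu)$ is bounded below by $-\max_IZ_I$ plus a term free of $\nu$. By Lemma 2.6, the infimum is finite.

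The criterion is $\frac12\|V_\nu\|^2$ plus a linear function of $\nu$. Let $\nu^*$ be the unit mass at $p^*$. Comparing $\tilde\nu$ with $(\tilde\nu+\nu^*)/2$ gives
$$\mathcal C(\tilde\nu)\le\mathcal C(\nu^*)-\tfrac14\|V_{\tilde\nu}-V_{p^*}\|^2+2 .$$
Together with (3.11), this yields
$$\|\tilde F-F\|^2\le\|F_{p^*}-F\|^2+\operatorname{pen}(p^*)+2+c_0^{-1}\max_I\big(c_0Z_I-t^2|I\setminus\mathcal F|\big).\tag{3.12}$$

The set $\mathcal F$ is random, so we pass to deterministic weights. Put $P_j=\mathbf P(j\in\mathcal F)$, $\pi_j=\max(P_j,S/T)$ and $\lambda_j=C_0+\ln(1/\pi_j)$. For small $\varepsilon$ we have $\lambda_j\le t^2$. The maximum in (3.12) is therefore at most
$$\max_I\Big(c_0Z_I-\sum_{j\in I}\lambda_j\Big)+\sum_{j\in\mathcal F}\lambda_j .$$
By Jensen's inequality and Lemma 2.6, the first term has expectation at most
$$C_0|I(p^*)|+\ln\sum_I\prod_{j\in I}\pi_j\le CS+\sum_jP_j .$$
Hence the expected maximum in (3.12) is at most $CS+C\sum_j\varphi(P_j)$, where $\varphi(P)=P(1+\ln(1/P))$.

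The function $\varphi$ is increasing, subadditive and at most $1$ on $[0,1]$. The standard normal tail $\Psi$ satisfies $\varphi(\Psi(x))\le C\Psi(x-1)$ for all real $x$. For all but $O(S)$ indices $j$, we have $j\notin\{0,\lfloor T\rfloor\}$ and $X_{\psi,j}=X_{\psi,j}(p^*)$ for every $\psi$. The variances are at most $1$, so for these $j$
$$\varphi(P_j)\le C\sum_\psi\mathbf P\big(|X_{\psi,j}(p^*)|>t+2\big)\le C\sum_\psi\mathbf E\,y_{\psi,j}(p^*).$$
The other indices contribute $O(S)$. □

### Proof of (2.9) and (2.10)

We prove (2.10). Setting $g_0=0$ and omitting Steps 2 and 3 gives (2.9). Fix $\eta>0$ and take $g_0$ from Lemma 2.3(ii).

*Step 1: the smooth part of the prior.* Define $T'$ and $Q'$ by
$$Q'=qT^{2m+1}T'^{-2m}=qT'+St^2J(g_0).$$
Then $T'/T\to1$. Rescale as in Section 2.1, with $T'$ in place of $T$. The constraint in A2.3 becomes $J(F)\le Q'$. The inequality of arithmetic and geometric means gives
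$$2mqT'+Q'\ge(2m+1)qT.\tag{3.13}$$

Use the real trigonometric basis of $\mathbf L_2[0,T']$, with frequencies $\omega_k=2\pi k/T'$, $k\in\mathbf Z$. Put $a_k=a(\omega_k)$ for $k\ne0$ and $a_0=1$. Let $A'$ and $H'$ be the diagonal operators with entries $a_k$ and $1-a_k$. Let $G$ be the trigonometric polynomial with independent centred normal coefficients $G_k$ of variance $1/a_k-1$. Then
$$J(G)=\|A'G\|^2,\qquad\mathbf EJ(G)=qT'+O(1),\qquad\sum_k(1-a_k)^2=2mqT'+O(1).$$

*Step 2: the jumps.* Let $R$ be a large constant and $R'=T'/\lfloor T'/R\rfloor$. Choose $\beta>0$ with $(S+1)\kappa\le1-\beta$. For $1\le i\le S$, let $\mathcal X_i$ consist of $n\asymp T/S$ points of $R'\mathbf Z$ within distance $\beta T'/(2S+2)$ of $iT'/(S+1)$.

For a vector $\mu$ indexed by $\bigcup\mathcal X_i$, write $g_\mu=\sum_x\mu_xg_0(\cdot-x)$. By the discrete Parseval identity, $\langle g_\mu,A'g_\mu\rangle/|\mu|^2$ is a weighted average, over $k$, of the sums
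$$\frac1{R'}\sum_{l\equiv k\ (\mathrm{mod}\ T'/R')}a_l\,|\hat g_0(\omega_l)|^2 .$$
Up to an error $O(1/R)$ from $l=0$, these are Riemann sums of mesh $2\pi/R'$ for $\langle g_0,Ag_0\rangle$. The integrand is continuous and $O(\omega^{-2})$, so they converge uniformly in $k$ as $R\to\infty$. The same holds with $a^2$ in place of $a$. We can therefore fix $R$ and $\vartheta\in(0,1)$ such that, for all $\mu$,
$$\langle g_\mu,A'g_\mu\rangle\le\vartheta^2|\mu|^2,\qquad\|A'g_\mu\|^2\ge(\|Ag_0\|^2-\eta)|\mu|^2.\tag{3.14}$$

Draw $x_i$ uniformly from $\mathcal X_i$, independently of each other and of $G$. From now on $\mu$ is the indicator vector of $\{x_1,\dots,x_S\}$. Put
$$g=tg_\mu,\qquad F=G+g .$$
For small $\varepsilon$ the $S$ translates of $g_0$ have disjoint supports inside $(0,T')$. Thus $J(g)=St^2J(g_0)$, and the function $f$ corresponding to $F$ satisfies A2.1 and A2.2.

*Step 3: the jumps cannot be located.* We show that, uniformly over statistics $e=e(Y)$ with values in the unit ball of $\mathbf L_2[0,T']$,
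$$\mathbf E\langle e,A'g\rangle^2=o(St^2).\tag{3.15}$$

Given $\mu$, the coefficients of $Y$ are independent and normal, with the coefficients of $g$ as means and with variances $1/a_k$. Let $\Omega\le\vartheta^2\mathrm{Id}$ be the matrix of the first quadratic form in (3.14). There is a sufficient statistic for $\mu$ with law $\mathcal N(t\Omega\mu,\Omega)$. It can be simulated from $y\sim\mathcal N(\vartheta t\mu,\mathrm{Id})$ by adding independent $\mathcal N(0,\Omega-\Omega^2/\vartheta^2)$ noise to $\Omega y/\vartheta$. We may therefore assume that $\mu\to y\to Y$ is a Markov chain.

Given $(y,Y)$, the $x_i$ are independent, with probabilities $w_x\propto\exp(\vartheta ty_x)$ on $\mathcal X_i$. The numbers $\alpha_x=\langle e,A'g_0(\cdot-x)\rangle$ satisfy $\sum\alpha_x^2\le1$, by (3.14) and $A'^2\le A'$. Hence
$$\mathbf E\Big[\Big(\sum_i\alpha_{x_i}\Big)^2\,\Big|\,y,Y\Big]\le\Big(\sum_x\alpha_xw_x\Big)^2+\sum_x\alpha_x^2w_x\le2\sum_i\max_{x\in\mathcal X_i}w_x .$$
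The expectation of each maximum is the probability that a $\mathcal N(\vartheta t,1)$ variable exceeds $n-1$ independent standard normal variables. This tends to $0$, because $t\sim\sqrt{2\ln n}$ and $\vartheta<1$. So (3.15) holds.

*Step 4: conditioning on the constraint.* Shrinking the prior until $J(F)\le Q'$ holds with high probability would lose too much. We condition on a thin shell instead. Let $\mathcal J=[Q'-1,Q']$ and
$$\mathcal E=\{J(F)\in\mathcal J\}\cap\{\sup|f|<B\}.$$
On $\mathcal E$ we have $f\in\Phi$.

Let $\zeta$ be any centred Gaussian trigonometric polynomial whose coefficients are independent with variances at least $(1-a_k)/2$. Let $F_0$ be a fixed function that is piecewise in $W^m$. Up to an additive constant, $J(F_0+\zeta)$ is a sum of squares of independent normal variables, and at least $cT$ of these have variance at least $c$. The modulus of its characteristic function at $s$ is thus at most $(1+cs^2)^{-cT}$, whatever the means. Consequently its density is at most $CT^{-1/2}$.

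Now let the variances of $\zeta$ be at least $1-a_k$, and let $\lambda$ be a linear functional. Write $\zeta=\zeta'+\zeta''$ with independent, identically distributed summands. Use $\lambda(\zeta)^2\le2\lambda(\zeta')^2+2\lambda(\zeta'')^2$, and apply the density bound to one summand conditionally on the other. This gives
$$\mathbf P\big(J(F_0+\zeta)\in\mathcal J\big)\le\frac C{\sqrt T},\qquad\mathbf E\big[\lambda(\zeta)^2;\,J(F_0+\zeta)\in\mathcal J\big]\le\frac{C}{\sqrt T}\,\mathbf E\lambda(\zeta)^2.\tag{3.16}$$

Next we bound $\mathbf P(\mathcal E)$ from below. Write $J(\cdot,\cdot)$ for the bilinear form of $J$. Then
$$J(F)-Q'=J(G)-qT'+2J(G,g),\qquad\mathbf EJ(G,g)^2\le St^2J(g_0)=o(T).$$
By the central limit theorem, $T^{-1/2}(J(F)-Q')$ has a nondegenerate centred normal limit. By the bound above, its characteristic functions are dominated by $(1+cs^2)^{-1}$. The densities therefore converge uniformly, and $\mathbf P(J(F)\in\mathcal J)\ge cT^{-1/2}$.

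For condition A1, note that $\sup|f|\le\sqrt2\,\varepsilon\sum|G_k|+o(1)$. Minkowski's inequality gives
$$\mathbf E\Big(\varepsilon\sum_k|G_k|\Big)^2\le C\varepsilon^2\Big(\sum_{1\le k\le T'}(T/k)^{m/2}\Big)^2\le C\varepsilon^2T^{m+1}\le CT^{-m}.$$
So A1 fails with probability $O(1/T)$, and
$$\mathbf P(\mathcal E)\ge cT^{-1/2}.\tag{3.17}$$

*Step 5: the Bayes risk.* Let $\tilde F$ be any estimator. Let $e(Y)$ be the unit vector in the direction of $\tilde F-H'Y$, or zero if this difference vanishes. Then
$$\|\tilde F-F\|^2\ge\|F-H'Y\|^2-\langle e,F-H'Y\rangle^2.\tag{3.18}$$

Consider the first term. The event $\mathcal E$ is independent of the noise, so
$$\mathbf E\big[\|F-H'Y\|^2\,\big|\,\mathcal E\big]=2mqT'+O(1)+\mathbf E\big[\|A'F\|^2\,\big|\,\mathcal E\big].$$
Since $J(G)=\|A'G\|^2$,
$$\|A'F\|^2=J(F)+\|A'g\|^2-J(g)+2\lambda_g(G),\qquad\lambda_g(G)=\langle A'G,A'g\rangle-J(G,g).$$
Given $g$, the variance of $\lambda_g(G)$ is at most $2\|A'g\|^2+2J(g)\le CSt^2$. By (3.16) with $\zeta=G$, and by (3.17), we get $\mathbf E[\,|\lambda_g(G)|\mid\mathcal E]\le C\sqrt S\,t$. Now (3.13), (3.14) and the choice of $g_0$ give
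$$\mathbf E\big[\|F-H'Y\|^2\,\big|\,\mathcal E\big]\ge(2m+1)qT-C+(\Gamma(\ell)-2\eta-o(1))St^2.\tag{3.19}$$

For the second term, write $F-H'Y=A'g+\zeta$. If $\xi_k$ denote the coefficients of the noise, then
$$\zeta_k=a_kG_k-(1-a_k)\xi_k .$$
This variable has variance $1-a_k$ and is uncorrelated with $G_k+\xi_k$. So $\zeta$ is independent of $(Y,g)$, while $F-\zeta$ is a function of $(Y,g)$ that is piecewise in $W^m$. Apply (3.16) conditionally on $(Y,g)$, and then use (3.17) and (3.15):
$$\mathbf E\big[\langle e,F-H'Y\rangle^2\,\big|\,\mathcal E\big]\le C\,\mathbf E\langle e,\zeta\rangle^2+C\,\mathbf E\langle e,A'g\rangle^2\le C+o(St^2).\tag{3.20}$$

The conditioned prior is carried by $\Phi$, and $\eta$ is arbitrary. Hence (3.18)–(3.20) prove (2.10). When $g_0=0$ the functions have no jump-points and the terms in $St^2$ are absent, which proves (2.9). □

### Proof of Corollary 2.2

Part (a) is Theorem 2.1(ii) with $\ell=\infty$. Part (b) is Theorem 2.1(i) with $\ell=0$, since $\ln T\sim\frac2{2m+1}\ln(1/\varepsilon)$.

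In (c), sufficiency follows from the upper bound in (2.3), from (2.9) and from $St^2=o(T)$. For necessity, suppose that along some sequence $\kappa T$ is bounded and $r_\varepsilon(\Phi)=r_\varepsilon^0+\sigma_\varepsilon T\varepsilon^2$ with $\sigma_\varepsilon\to0$. Put
$$S'=1+\lceil|\sigma_\varepsilon|T\rceil,\qquad\kappa'=\frac1{2S'+2}.$$
Then $\kappa'T\to\infty$, so $\Phi$ eventually contains $\Phi_{B,\kappa',0,S'}(m,Q)$. By (2.3), the minimax risk of this subclass exceeds $r^0_\varepsilon$ by $(2\tau_m+o(1))S'\varepsilon^2\ln(T/S')$. This is eventually larger than $|\sigma_\varepsilon|T\varepsilon^2$, a contradiction. □
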